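# Uniqueness and Stability of Proximal Points

Claude

*Autonomous unpublished manuscript*

Hare and Poliquin asked whether a proximal mapping that is locally single-valued for all large prox-parameters must be locally Lipschitz continuous for all large prox-parameters. We determine the exact relation between these two properties for proper, lsc, prox-bounded functions on $\mathbb R^n$, without assuming prox-regularity. For all but countably many prox-parameters above the threshold of prox-boundedness, single-valuedness near a prox-center already makes the proximal point Lipschitz continuous in the center, in the parameter, and in small additive perturbations with Lipschitz gradient. Along a path of centers $\bar x+\bar v/r$, we describe all possible pairs of sets of parameters on which the two properties hold.

The answer to the question is negative, even for $\mathcal C^1$ functions on the line with $\bar v=f'(\bar x)$: Lipschitz continuity can fail on an arbitrary closed well-ordered set of parameters. Among 1-Lipschitz functions, the Lipschitz condition is Borel while the single-valuedness condition is complete coanalytic. The answer is positive when $\bar v$ is a proximal subgradient, when $f$ is semialgebraic, and, for any given $f$ and $\bar v$, at almost every $\bar x$.

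*Keywords:* Proximal mapping, Moreau envelope, prox-regular, single-valuedness, full stability, well-ordered set, coanalytic set

*2020 Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C31, 03E15

## 1. Introduction

Let $\mathcal X$ be a real Hilbert space and $f:\mathcal X\to\overline{\mathbb R}$. For a *prox-parameter* $r>0$ and a *prox-center* $z$, the *Moreau envelope* and the *proximal mapping* of $f$ are

$$e_rf(z)=\inf_w\Big\{f(w)+\frac r2|w-z|^2\Big\},\qquad P_rf(z)=\operatorname*{argmin}_w\Big\{f(w)+\frac r2|w-z|^2\Big\}. \tag{1}$$

Throughout, $f$ is proper, lsc and *prox-bounded*, meaning that $e_rf(z)>-\infty$ for some $r$ and $z$. The infimum of such $r$ is the threshold $r_{pb}$.

These objects go back to Moreau [18], and they underlie the proximal point algorithm [17], [22]. For convex $f$ the proximal mapping is single-valued and nonexpansive. For prox-regular $f$ it is locally single-valued and Lipschitz continuous once $r$ is large [20], [5]. Global single-valuedness and global Lipschitz continuity are characterized by convexity properties in [24] and [8].

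Hare and Poliquin [12] studied how the proximal point responds to changes in its three ingredients: the center, the parameter and the function. For $f$ on $\mathbb R^n$, a point $\bar x$ where $f$ is finite, and a vector $\bar v$, their Theorem 2.4 sorts seven conditions into two groups of equivalent ones. The groups are represented by

**(A)** for all large $r$, $P_rf$ is single-valued and Lipschitz continuous near $\bar x+\bar v/r$;

**(B)** for all large $r$, $P_rf$ is single-valued near $\bar x+\bar v/r$.

In terms of envelopes, (A) says that $e_rf$ is locally $\mathcal C^{1+}$ and (B) that it is locally $\mathcal C^1$. Prox-regularity implies (A). The converse fails, as shown by Jasper and Wang [13], who corrected an example in [23]. Whether (B) implies (A) was left open in [12].

Behind this lies a broader question: how much stability comes from uniqueness alone? To discuss it we use two sets of pairs $(r,z)$ with $r>r_{pb}$:

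$$\mathcal U=\{(r,z): P_rf\text{ is single-valued and continuous near }z\},$$
$$\mathcal S=\{(r,z): P_rf\text{ is single-valued and Lipschitz continuous near }z\}.$$

Both definitions concern the one parameter $r$. In $\mathbb R^n$ the continuity required in $\mathcal U$ is automatic.

In Section 2 we show that local uniqueness at one parameter gives a Lipschitz estimate, on an explicit ball, at every larger parameter. The mechanism is not new. It is the improvement from $\mathcal C^1$ to $\mathcal C^{1+}$ along characteristics, known for Hamilton–Jacobi equations [4] and for distance functions [9], [21]. We need a local form of it for arbitrary lsc functions.

In Section 3 we prove that $\mathcal S$ is the interior of $\mathcal U$, and that at its points the proximal point is stable in all three ingredients (Theorem 3.2). When $\mathcal X$ is separable, $\mathcal U$ and $\mathcal S$ differ at only countably many prox-parameters (Theorem 3.3). This resembles the SBV theorems [1], [6], which hold outside countably many times. Those theorems rule out a Cantor part in the derivative, but they allow continuous non-Lipschitz behavior such as that of $z^{1/3}$.

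In Section 4 we follow the path $\bar x+\bar v/r$. Theorem 4.1 shows that under (B) the large parameters at which Lipschitz continuity fails form a closed well-ordered set. Theorem 4.2 shows that (B) implies (A) at proximal subgradients, for semialgebraic functions, and at almost every $\bar x$.

Finally, in Section 5 we prove that the restrictions in Theorem 4.1 are the only ones (Theorem 5.2). In particular, (B) does not imply (A). Theorem 5.4 goes further: (B) is not equivalent to any Borel condition on $f$.

## 2. Single-Valuedness and the Proximal Mapping

We start with some standard facts. Our notation follows [23], and $\mathbb B(z,\delta)$ is the open ball. Put

$$h_r=f+\frac r2|\cdot|^2,\qquad \varphi_r(y)=\sup_w\{\langle y,w\rangle-h_r(w)\}.$$

**Proposition 2.1 (Proximal Mapping).** *Let $r>r_{pb}$.*

(a) *$P_rf(z)$ is the set of minimizers of $h_r-\langle rz,\cdot\rangle$, and $\varphi_r(rz)=\frac r2|z|^2-e_rf(z)$.*

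(b) *$\varphi_r$ is convex and continuous, and $|\varphi_r|\le C(1+|\cdot|^2)$ for some $C$.*

(c) *$P_rf(z)\subseteq\partial\varphi_r(rz)$. In particular, $P_rf$ is monotone.*

(d) *If $(r,z)\in\mathcal U$, then $\varphi_r$ is Fréchet differentiable at $rz$ and $\partial\varphi_r(rz)=P_rf(z)$.*

(e) *If $\mathcal X=\mathbb R^n$, then $P_rf$ is nonempty-valued and locally bounded with closed graph. It is therefore continuous on any open set on which it is single-valued.*

(f) *If $s>r$, $x\in P_rf(z)$ and $x'\in P_sf(z)$, then $|x'-z|\le|x-z|$.*

(g) *The tilted function $f_v=f-\langle v,\cdot\rangle$ satisfies $P_rf_v(z)=P_rf(z+v/r)$.*

Parts (a), (c) and (g) are direct computations. Part (b) holds because $h_r\ge c|\cdot|^2-c'$ for some $c>0$. Part (d) is the fact that a continuous convex function is Fréchet differentiable wherever its subdifferential has a continuous selection [19, Prop. 2.8]. Part (e) is [23, Thm. 1.25]. Part (f) follows by adding the two minimality inequalities.

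We next record how a proximal point is carried from one parameter to another.

**Lemma 2.2 (Sliding the prox-center).** *Let $r,s>0$, $x\in P_rf(z)$ and $sz'=rz+(s-r)x$.*

(a) *If $s>r$, then $P_sf(z')=\{x\}$.*

(b) *If $s<r$ and $f(w)+\frac r2|w-z|^2\ge e_rf(z)+\frac{r-s}2|w-x|^2$ for all $w$, then $x\in P_sf(z')$.*

**Proof.** The quadratic and linear terms in $w$ agree on the two sides of

$$\frac s2|w-z'|^2=\frac r2|w-z|^2+\frac{s-r}2|w-x|^2+\text{constant}.$$

Add $f(w)$ to both sides and minimize. □

**Theorem 2.3.** *Let $r>r_{pb}$, and suppose that $P_rf$ is single-valued and continuous on $\mathbb B(z,\delta)$. Let $x=P_rf(z)$, and for $s>r$ put*

$$z_s=x+\frac rs(z-x).$$

*Then $P_sf$ is single-valued and Lipschitz continuous on $\mathbb B(z_s,r\delta/s)$, with constant $s/(s-r)$.*

**Proof.** Take $z'\in\mathbb B(z_s,r\delta/s)$. Since $\varphi_r$ is convex and continuous, $I+(s-r)\partial\varphi_r$ is onto [18]. Hence there are $\zeta$ and $\xi\in\partial\varphi_r(r\zeta)$ with

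$$sz'=r\zeta+(s-r)\xi. \tag{2}$$

Subtract $sz_s=rz+(s-r)x$ and take the inner product with $\zeta-z$. As $x\in\partial\varphi_r(rz)$ and $\partial\varphi_r$ is monotone, we get

$$r|\zeta-z|\le s|z'-z_s|<r\delta.$$

So $\zeta\in\mathbb B(z,\delta)$, and Proposition 2.1(d) gives $\xi=P_rf(\zeta)$. By (2) and Lemma 2.2(a), $P_sf(z')=\{\xi\}$.

Now write (2) for two centers $z_1',z_2'$, subtract, and take the inner product with $\xi_1-\xi_2$. Monotonicity gives

$$s\langle z_1'-z_2',\xi_1-\xi_2\rangle\ge(s-r)|\xi_1-\xi_2|^2,$$

which yields the Lipschitz constant. □

Since $z_s\to z$ and $r\delta/s\to\delta$ as $s\downarrow r$, we obtain the following.

**Corollary 2.4.** *If $(r,z)\in\mathcal U$, then $(s,z_s)\in\mathcal S$ for every $s>r$. Moreover, $(r,r+\epsilon)\times\mathbb B(z,\epsilon)\subseteq\mathcal S$ for some $\epsilon>0$.*

## 3. Full Stability of the Proximal Mapping

In this section we perturb the center, the parameter and the function together. For a differentiable function $g:\mathcal X\to\mathbb R$ whose gradient is Lipschitz continuous with least constant $\operatorname{Lip}\nabla g$, put

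$$\|g\|=|\nabla g(0)|+\operatorname{Lip}\nabla g.$$

Then $|\nabla g(w)|\le\|g\|(1+|w|)$. We pass to perturbations through quadratic growth, as is customary in the theory of tilt stability [7], [11].

**Lemma 3.1.** *Let $r>r_{pb}$ and $x\in P_rf(z)$. Suppose that*

$$\varphi_r(rz+d)\le\varphi_r(rz)+\langle x,d\rangle+\frac{K_0}2|d|^2\quad\text{for }|d|\le\delta. \tag{3}$$

*Then there is $K>0$, depending only on $f,r,K_0,\delta$ and upper bounds for $|z|$ and $|x|$, such that*

$$f(w)+\frac r2|w-z|^2\ge e_rf(z)+\frac1{2K}|w-x|^2\quad\text{for all }w. \tag{4}$$

**Proof.** By Proposition 2.1(b), inequality (3) holds for all $d$ once $K_0$ is replaced by a larger constant $K$ of the stated kind. Consequently

$$h_r(w)-\langle rz,w\rangle\ge\langle d,w\rangle-\varphi_r(rz+d)\ge-\varphi_r(rz)+\langle d,w-x\rangle-\frac K2|d|^2.$$

Take $d=(w-x)/K$ and add $\frac r2|z|^2$ to both sides. □

**Theorem 3.2.** *For $r>r_{pb}$ and $z\in\mathcal X$ the following are equivalent:*

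(a) *$(r,z)\in\mathcal S$.*

(b) *$(r,z)$ is an interior point of $\mathcal U$.*

(c) *There are $\epsilon,\kappa>0$ such that $P_s(f+g)(\zeta)$ is a single point whenever $|s-r|+|\zeta-z|+\|g\|<\epsilon$, and for any two such triples*

$$|P_s(f+g)(\zeta)-P_{s'}(f+g')(\zeta')|\le\kappa\big(|s-s'|+|\zeta-\zeta'|+\|g-g'\|\big).$$

*In particular, $\mathcal S$ is open. If $\mathcal X=\mathbb R^n$, then (b) says only that $P_sf(\zeta)$ is a single point for all $(s,\zeta)$ near $(r,z)$.*

**Proof.** We show (c) ⇒ (b) ⇒ (a) ⇒ (c). The first implication is clear, and the last sentence of the theorem follows from Proposition 2.1(e).

Assume (b). Choose $\delta>0$ with $(s,\zeta)\in\mathcal U$ whenever $|s-r|<\delta$ and $|\zeta-z|<\delta$. For $r-\delta<s<r$, Theorem 2.3 shows that $P_rf$ is single-valued and Lipschitz continuous on the ball of radius $s\delta/r$ around

$$z+\frac{r-s}r\big(P_sf(z)-z\big).$$

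By Proposition 2.1(f), this point tends to $z$ as $s\uparrow r$. So the ball eventually contains $z$, which proves (a).

Assume (a). Put $\bar y=rz$ and $\xi(y)=P_rf(y/r)$. Near $\bar y$ we have $\xi=\nabla\varphi_r$, and this mapping is Lipschitz continuous. By Lemma 3.1 there are a closed ball $Y$ of radius $\delta>0$ around $\bar y$ and a constant $K$ such that $\xi$ is $K$-Lipschitz on $Y$ and

$$h_r(w)\ge h_r(\xi(y))+\langle y,w-\xi(y)\rangle+\frac1{2K}|w-\xi(y)|^2\quad\text{for }y\in Y,\ w\in\mathcal X. \tag{5}$$

Let $R$ be an upper bound for $1+|\xi|$ on $Y$, and let $q$ satisfy $\|q\|\le\min\{\delta/R,\,1/(2K)\}$. Then $y\mapsto\bar y-\nabla q(\xi(y))$ is a contraction of $Y$ into itself. Let $y_q$ be its fixed point and put $x_q=\xi(y_q)$. Since $\nabla q(x_q)=\bar y-y_q$,

$$q(w)\ge q(x_q)+\langle\bar y-y_q,w-x_q\rangle-\frac1{4K}|w-x_q|^2.$$

Adding this to (5) with $y=y_q$ shows that $x_q$ is the unique minimizer of $h_r+q-\langle\bar y,\cdot\rangle$. For two such perturbations,

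$$|x_q-x_{q'}|\le K|\nabla q(x_q)-\nabla q'(x_{q'})|\le KR\|q-q'\|+\tfrac12|x_q-x_{q'}|,$$

so $|x_q-x_{q'}|\le2KR\|q-q'\|$.

Finally, take $q=g+\frac s2|\cdot-\zeta|^2-\frac r2|\cdot-z|^2$. Its norm is small when $(s,\zeta,g)$ is near $(r,z,0)$, and then $P_s(f+g)(\zeta)=\{x_q\}$. Moreover,

$$\|q-q'\|\le\|g-g'\|+|s-s'|+|s\zeta-s'\zeta'|.$$

This proves (c). □

**Note.** Theorem 3.2 uses no prox-regularity and no coderivative condition. Its perturbations are additive and smooth, so it does not cover the general parameterizations $f(x,u)$ of [16] and [12, Thm. 4.6].

We can now show that uniqueness at a single parameter is nearly always enough. Call $r$ *exceptional* for $f$ if $(r,z)\in\mathcal U\setminus\mathcal S$ for some $z$, and let $E_f$ be the set of exceptional parameters.

**Theorem 3.3.** *If $\mathcal X$ is separable, then $E_f$ is countable. Thus, for $f$ on $\mathbb R^n$ and all but countably many $r>r_{pb}$, the stability in Theorem 3.2(c) holds at every center near which $P_rf$ is single-valued.*

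**Proof.** Fix a countable base of open sets in $\mathcal X$. For $V$ in this base, let $E_V$ consist of the $r>r_{pb}$ such that

- $\{r\}\times V\not\subseteq\mathcal S$, and
- $(r,r+\epsilon)\times V\subseteq\mathcal S$ for some $\epsilon>0$.

Each point of $E_V$ is the left endpoint of an open interval disjoint from $E_V$. These intervals are pairwise disjoint, so $E_V$ is countable. By Corollary 2.4, every exceptional parameter belongs to some $E_V$. □

**Remark.** Countability cannot be improved. Given positive numbers $r_j$, define $f$ on $\mathbb R$ by

$$f(x)=(x-3j)^4+\frac{r_j}2\big(1-(x-3j)^2\big)\quad\text{for }|x-3j|\le1,$$

and $f=+\infty$ elsewhere. Then $f\ge0$, and $P_{r_j}f(3j+z)=3j+(r_jz/4)^{1/3}$ for small $z$. So every $r_j$ is exceptional.

## 4. Equivalence of the Two Conditions

Fix $\bar x$ and $\bar v$, and put

$$A=\{r:(r,\bar x+\bar v/r)\in\mathcal S\},\qquad B=\{r:(r,\bar x+\bar v/r)\in\mathcal U\}.$$

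In $\mathbb R^n$, conditions (A) and (B) say that $A$ and $B$, respectively, contain a half-line. The next result is the basic restriction on these two sets.

**Theorem 4.1.** *The set $A$ is open, $A\subseteq B$, and every point of $B\setminus A$ is the left endpoint of a component of $A$. In particular, if $[r_0,\infty)\subseteq B$, then $[r_0,\infty)\setminus A$ is closed and well-ordered.*

**Proof.** The path $r\mapsto\bar x+\bar v/r$ is continuous, so $A$ is open by Theorem 3.2. If $r\in B$, then Corollary 2.4 gives $(r,r+\epsilon)\subseteq A$ for some $\epsilon>0$. This proves the first statement.

If $[r_0,\infty)\subseteq B$, then $[r_0,\infty)\setminus A$ contains no strictly decreasing sequence. Indeed, the limit of such a sequence would be a point of $B$ with no interval of $A$ immediately to its right. □

We now give three situations in which (B) implies (A). Recall that $\bar v$ is a *proximal subgradient* of $f$ at a point $\bar x$ where $f$ is finite if, for some $r$ and all $w$ near $\bar x$,

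$$f(w)\ge f(\bar x)+\langle\bar v,w-\bar x\rangle-\frac r2|w-\bar x|^2. \tag{6}$$

**Theorem 4.2.**

(a) *Let $\bar v$ be a proximal subgradient of $f$ at $\bar x$. There is $r_0$ such that $(r,\infty)\subseteq A$ whenever $r\in B$ and $r\ge r_0$.*

(b) *Let $f$ on $\mathbb R^n$ be semialgebraic, or definable in an o-minimal expansion of the real field. Then $E_f$ is finite.*

(c) *Let $\mathcal X=\mathbb R^n$ and fix $\bar v$. For Lebesgue almost every $\bar x$, the set $A$ is the interior of $B$.*

*Hence, in $\mathbb R^n$, conditions (A) and (B) are equivalent in each of these cases.*

**Proof.** (a) By prox-boundedness, (6) holds for all $w$ once $r$ is at least some $r_0>r_{pb}$. This says that $\bar x\in P_rf(\bar x+\bar v/r)$. If also $r\in B$, apply Corollary 2.4 with $z=\bar x+\bar v/r$. Here $x=\bar x$, so $z_s=\bar x+\bar v/s$.

(b) The sets $\mathcal U$, $\mathcal S$ and $E_f$ are defined from $f$ by first-order formulas, so they are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals [10], and $E_f$ is countable.

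(c) By Proposition 2.1(g) we may take $\bar v=0$. Fix $r>r_{pb}$, and let $N$ be the closed set $\{z:(r,z)\notin\mathcal S\}$. We claim that

$$\text{for almost every }z\in N\text{ there are }s_j\uparrow r\text{ with }(s_j,z)\notin\mathcal U. \tag{7}$$

For $k\in\mathbb N$, let $N_k$ be the set of $z\in N$ with $|z|\le k$ for which (4) holds with $K=k$ and some $x\in P_rf(z)$. This set is compact by Proposition 2.1(e). By Alexandrov's theorem [23, Thm. 13.51], $\varphi_r$ has a second-order expansion at almost every point. Lemma 3.1 therefore shows that the sets $N_k$ cover almost all of $N$.

On $N_k$ the mapping $P_rf$ has a single value $p(z)$. Adding the inequalities (4) for two centers gives

$$r\langle z-z',p(z)-p(z')\rangle\ge\tfrac1k|p(z)-p(z')|^2,$$

so $p$ is Lipschitz continuous on $N_k$. For $s>r_{pb}$ with $0<r-s\le1/k$, define

$$\Psi_s(z)=z+\frac{r-s}s\big(z-p(z)\big),\qquad z\in N_k.$$

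By Lemma 2.2(b), $p(z)\in P_sf(\Psi_s(z))$. If $(s,\Psi_s(z))$ belonged to $\mathcal U$, then Corollary 2.4 would give $(r,z)\in\mathcal S$, contrary to $z\in N$. Thus

$$(s,\zeta)\notin\mathcal U\quad\text{for all }\zeta\in\Psi_s(N_k). \tag{8}$$

Let $\lambda$ denote Lebesgue measure. As $s\uparrow r$, the mapping $\Psi_s-I$ tends to zero both uniformly and in Lipschitz constant. The second fact gives $\liminf\lambda(\Psi_s(N_k))\ge\lambda(N_k)$. The first, with compactness of $N_k$, gives $\lambda(\Psi_s(N_k)\setminus N_k)\to0$. Together they give

$$\lambda\big(N_k\setminus\Psi_s(N_k)\big)\to0.$$

Choose $s_j\uparrow r$ along which these measures are summable. Almost every $z\in N_k$ then lies in $\Psi_{s_j}(N_k)$ for all large $j$, and (8) proves (7).

Now discard the null sets in (7) for the countably many $r\in E_f$. Let $\bar x$ be any remaining point and let $r\in B\setminus A$. Then $r\in E_f$, and (7) shows that $r$ is not interior to $B$. Since $A$ is open and contained in $B$, it is the interior of $B$. □

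**Remark.** In infinite dimensions, continuity cannot be dropped from the definition of $\mathcal U$, even in case (a). By [3] and [2], every infinite-dimensional Hilbert space contains a nonempty bounded open convex set $U$ whose complement is Chebyshev, that is, each point has exactly one nearest point in it. The metric projection onto $\mathcal X\setminus U$ is discontinuous at some point of $U$, since otherwise that set would be convex [2].

Take translated and scaled copies $U_j$ of $U$ that shrink to $0$, with pairwise disjoint closures not containing $0$. Let $f$ be the indicator function of $\mathcal X\setminus\bigcup_jU_j$. On $U_j$ the mapping $P_rf$ is the projection onto $\mathcal X\setminus U_j$. So for every $r$ it is single-valued everywhere but continuous on no neighborhood of $0$, although $0$ is a proximal subgradient of $f$ at $0$.

## 5. Failure of Equivalence

In this section $\bar x=0$ and $\bar v=0$. The examples are built on the line. Replacing $f$ by $x\mapsto f(x_1)$ moves them to $\mathbb R^n$ without changing $A$ or $B$. A translation and a tilt then move them to any pair $(\bar x,\bar v)$.

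Call $\rho:[0,\infty)\to[0,\infty)$ a *profile* if it is nondecreasing, 1-Lipschitz and unbounded, with $\rho(0)=0$. Define $f_\rho$ by $f_\rho(0)=0$ and

$$f_\rho'(x)=-x\,\rho\big(\log(1/x)\big)\quad\text{for }0<x\le1,\qquad f_\rho'(x)=0\quad\text{otherwise}. \tag{9}$$

This function is bounded, 1-Lipschitz and $\mathcal C^1$, with $f_\rho'(0)=0$ and $r_{pb}=0$. On $(0,1)$ we have $|f_\rho''|\le1+\log(1/x)$ almost everywhere. This bound lies in $L^p$ for every finite $p$, so $f_\rho'$ is Hölder continuous of every order less than one.

**Lemma 5.1.** *Let $f=f_\rho$ and $r>0$. Then $P_rf(0)=\{e^{-t}:\rho(t)=r\}$. Suppose that $\rho(t)=r$ has only one solution $t_r$, and put*

$$H_r(t)=r-\rho(t)+\rho'(t).$$

(a) *If $H_r>0$ almost everywhere near $t_r$, then $r\in B$.*

(b) *If $H_r\ge c>0$ almost everywhere near $t_r$, then $r\in A$.*

(c) *If $r\in B$ and $|P_rf(z)-P_rf(0)|\le C|z|^\alpha$ for small $z$, where $\alpha>0$, then $|t-t_r|\le C'|\rho(t)-r|^\alpha$ for some $C'$ and all $t$ near $t_r$.*

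**Proof.** For $x=e^{-t}\in(0,1]$ we have

$$h_r'(x)=x\big(r-\rho(t)\big),\qquad h_r''(x)=H_r(t)\quad\text{a.e.},$$

while $h_r'(x)=rx$ for all other $x$. So $h_r$ decreases strictly up to the interval $\{e^{-t}:\rho(t)=r\}$, is constant on it, and increases strictly after it. This gives the formula for $P_rf(0)$.

Let $x_r=e^{-t_r}$. By Proposition 2.1(e), for small $z$ every point of $P_rf(z)$ is close to $x_r$, and each such point solves $h_r'(x)=rz$. In case (a), $h_r'$ is strictly increasing near $x_r$, so there is only one such solution. In case (b), the local inverse of $h_r'$ is also Lipschitz continuous.

In case (c), the identity $h_r'(P_rf(z))=rz$ shows that $P_rf$ is injective near $0$. Being continuous, it maps small neighborhoods of $0$ onto neighborhoods of $x_r$. Hence $|x-x_r|\le C|h_r'(x)/r|^\alpha$ for all $x$ near $x_r$, which is the stated estimate. □

We are ready for the converse of Theorem 4.1.

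**Theorem 5.2.** *Let $A_0\subseteq B_0\subseteq(0,\infty)$. Suppose that $A_0$ is open and that every point of $B_0\setminus A_0$ is the left endpoint of a component of $A_0$. Then there is a bounded $\mathcal C^1$ function $f:\mathbb R\to\mathbb R$ with $f'(0)=0$, whose derivative is Hölder continuous of every order less than one, such that*

$$A=A_0,\qquad B=B_0.$$

*Moreover, for $r\in B_0\setminus A_0$ the mapping $P_rf$ is not Hölder continuous of any order at $0$.*

**Proof.** The set $B_0\setminus A_0$ is countable. List it as $b_1,b_2,\dots$, and choose $0<\ell_j<\exp(-2^j)$ with $(b_j,b_j+\ell_j)\subseteq A_0$. These intervals lie in distinct components of $A_0$.

Choose also a countable dense subset $D=\{d_1,d_2,\dots\}$ of $(0,\infty)\setminus B_0$ that contains every positive left endpoint of a component of $A_0$ not belonging to $B_0$. Either list may be finite or empty.

Put $m(\sigma)=1/(\sigma\log^2\sigma)$, so that $\int_0^\sigma m=1/|\log\sigma|$ for $0<\sigma<1$. On $(0,\infty)$ define the measure

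$$\mu=\Big(1+\sum_jm(r-b_j)\,\mathbf 1_{(b_j,b_j+\ell_j)}(r)\Big)\,dr+\sum_i2^{-i}\delta_{d_i},$$

where $\delta_d$ is the unit mass at $d$. This is Lebesgue measure plus a finite positive measure. Therefore

$$\rho(t)=\inf\{r>0:\mu((0,r])\ge t\}$$

is a profile, and $\{t:\rho(t)=r\}$ is an interval of length $\mu(\{r\})$. We take $f=f_\rho$ and examine three kinds of parameters.

*Case 1: $r\in A_0$.* Near $r$ the measure $\mu$ has no atoms and has a bounded density. So $\rho'$ is bounded away from zero almost everywhere near $t_r$. Since $r-\rho(t)\to0$ as $t\to t_r$, Lemma 5.1(b) gives $r\in A$.

*Case 2: $r=b_j$.* There is no atom at $r$, so $t_r$ is unique. For $t<t_r$ we have $H_r(t)\ge r-\rho(t)>0$ almost everywhere. For $t>t_r$ close to $t_r$, put $\sigma=\rho(t)-r$. Then

$$t-t_r=\sigma+\frac1{|\log\sigma|},\qquad H_r(t)=\frac1{1+m(\sigma)}-\sigma. \tag{10}$$

Since $\sigma(1+m(\sigma))\to0$ as $\sigma\downarrow0$, we have $H_r(t)>0$ for these $t$ as well. By Lemma 5.1(a), $r\in B$. The first identity in (10) violates the estimate in Lemma 5.1(c) for every $\alpha>0$. So $P_rf$ is not Hölder continuous at $0$, and $r\notin A$.

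*Case 3: $r\notin B_0$.* For $d\in D$ the set $P_df(0)$ is a nondegenerate interval, so $D$ is disjoint from $B$. As $A$ is open and $r$ lies in the closure of $D$, we get $r\notin A$. Together with the first two cases, this proves $A=A_0$.

If $r$ belonged to $B$, then by Theorem 4.1 it would be the left endpoint of a component of $A_0$. It would then belong to $D$, which is disjoint from $B$. Hence $r\notin B$, and $B=B_0$. □

Take $B_0=(0,\infty)$ and let $A_0$ be the complement of a closed well-ordered set. This answers the question of [12].

**Corollary 5.3.** *For every closed well-ordered set $E\subseteq(0,\infty)$ there is a $\mathcal C^1$ function $f$ on $\mathbb R^n$ with $\nabla f(0)=0$ such that $P_rf$ is single-valued near $0$ for all $r>0$, and is Lipschitz continuous near $0$ exactly when $r\notin E$. If $E$ is unbounded, then (B) holds and (A) fails.*

**Remark.** An explicit example comes from $\rho(t)=\frac12(t-\sin t)$, that is,

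$$f'(x)=\frac x2\big(\log x-\sin\log x\big)\quad\text{for }0<x\le1.$$

Here $\rho'$ vanishes only at the points $2\pi k$. For $r=\pi k$ we have $H_r(2\pi k+\sigma)=\sigma^2/4+O(\sigma^3)$. By Lemma 5.1, $B=(0,\infty)$ and $B\setminus A=\{\pi,2\pi,3\pi,\dots\}$.

By Corollary 5.3, the exceptional parameters along one path can have arbitrarily large countable order type. This suggests that (B) is far more complicated than (A), and we finish by proving it. The phenomenon is analogous to the non-Borel nature of everywhere differentiability [15].

Let $\mathcal L$ be the Polish space of 1-Lipschitz functions on $\mathbb R^n$, with locally uniform convergence. A coanalytic subset of $\mathcal L$ is *complete* if every coanalytic subset of a Polish space is its preimage under a Borel map. Such a set is not Borel. We use the fact that the well-orderings form a complete coanalytic set among the linear orderings of $\mathbb N$ [14, Thm. 27.12].

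**Theorem 5.4.** *Let $\bar x=\bar v=0$. The functions in $\mathcal L$ satisfying (A) form a Borel set. Those satisfying (B) form a complete coanalytic set.*

**Proof.** We first bound the complexity of the two sets, and then prove completeness.

*Part I: Upper bounds.* For $f\in\mathcal L$ we have $r_{pb}=0$, and every point of $P_rf(z)$ lies within $2/r$ of $z$. Hence $e_rf(z)$ is continuous in $(f,r,z)$, and the mapping $(f,r,z)\mapsto P_rf(z)$ is locally bounded with closed graph.

For positive integers $i\le j$ and $k$, let $\mathcal A_{ijk}$ be the set of $f$ such that, for every $r\in[i,j]$, the function $k|\cdot|^2-\varphi_r$ is convex on $\mathbb B(0,1/k)$. This set is closed. The convexity condition says that $\varphi_r$ has a $2k$-Lipschitz gradient on that ball. By Proposition 2.1, Theorem 3.2(c) and compactness, $[i,j]\subseteq A$ if and only if $f\in\mathcal A_{ijk}$ for some $k$. So (A) defines the Borel set $\bigcup_i\bigcap_{j\ge i}\bigcup_k\mathcal A_{ijk}$.

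Next, for positive integers $j,k$, the set of $(f,r)$ with $\operatorname{diam}P_rf(z)\ge1/j$ for some $|z|\le1/k$ is closed. It follows that $\{(f,r):r\in B\}$ is Borel. Condition (B) says that, for some integer $i$, every real $r\ge i$ lies in $B$. It is therefore coanalytic.

*Part II: Completeness.* We may take $n=1$. For a nonempty compact set $K\subseteq[0,\frac12]$, define the profile

$$\rho_K(t)=\int_0^t\operatorname{dist}(\tau,K+\mathbb Z)\,d\tau.$$

The map $K\mapsto f_{\rho_K}\in\mathcal L$ is continuous for the Hausdorff metric. We claim that $f_{\rho_K}$ satisfies (B) if and only if $K$ is well-ordered.

Suppose that $K$ is well-ordered. Then $K$ is countable, so $\rho_K$ is strictly increasing. Fix $r>0$. If $t_r\notin K+\mathbb Z$, then $H_r$ is positive near $t_r$. If $t_r\in K+\mathbb Z$, then $H_r>0$ to the left of $t_r$. Also, $K+\mathbb Z$ has a gap immediately to the right of $t_r$, so

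$$H_r(t_r+\sigma)=\sigma-\tfrac12\sigma^2>0\quad\text{for small }\sigma>0.$$

In both cases $r\in B$ by Lemma 5.1(a).

Suppose instead that $K$ contains a strictly decreasing sequence $\tau_j\downarrow\tau$. For an integer $k\ge1$, put $r=\rho_K(\tau+k)$ and $r_j=\rho_K(\tau_j+k)$. If $r_j=r$ for some $j$, then $P_rf(0)$ is a nondegenerate interval, so $r\notin B$.

Otherwise $r_j>r$ and $r_j\to r$. No $r_j$ belongs to $A$: either $P_{r_j}f(0)$ is a nondegenerate interval, or $\rho_K'(\tau_j+k)=0$ violates Lemma 5.1(c) with $\alpha=1$. So $r\notin B$ by Theorem 4.1. Since $r\to\infty$ as $k\to\infty$, condition (B) fails. This proves the claim.

Finally, embed any linear ordering of $\mathbb N$ in $(0,\frac12)$ by placing the integers one after another, each at the midpoint of the gap determined by those already placed. Let $K$ be the closure of the image. Then $K$ is a Borel function of the ordering, being a limit of finite sets that depend continuously on it. A set of reals is well-ordered exactly when its closure is, so $K$ is well-ordered if and only if the ordering is. Composing with $K\mapsto f_{\rho_K}$ completes the proof. □

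**Note.** Theorem 5.4 rules out a repair of the implication (B) ⇒ (A) in which (A) is replaced by some other Borel condition equivalent to (B). The way out is to restrict the data, as in Theorem 4.2, or to require uniqueness for all nearby pairs $(r,z)$, as in Theorem 3.2.
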